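# How Much Context Does an Observable Hidden Markov Model Need? Tight Bounds for Fixed-Memory Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2025) construct Transformers that learn a hidden Markov model (HMM) in context and predict from the last $O(\gamma^{-4}\ln(d/\epsilon))$ tokens, where $\gamma$ is the observability coefficient and $d$ is the transition rank. We determine how far this truncation can be improved. For stationary HMMs, we prove matching lower and upper bounds on its error, jointly in the window length, rank, observability parameters and prediction horizon. The low-rank assumption turns out to be unnecessary. Without it, the optimal window has order $\gamma^{-1}\ln(1/\epsilon)$ for $\epsilon\ge\sqrt\gamma$, order $\epsilon^{-2}\ln(2\epsilon/\gamma)$ for $\gamma\le\epsilon\le\sqrt\gamma$, and order $\gamma^{-2}\ln(2\gamma/\epsilon)$ for $\epsilon\le\gamma$. For fixed $\epsilon$ and $\gamma\to0$, it is exactly $(1+o(1))\gamma^{-1}\ln(2/\epsilon)$. Without stationarity, it has order $\gamma^{-2}\ln(1/\epsilon)$.

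## 1 Introduction

The next token of an HMM can depend on the entire past, while many predictors read only a recent window. The Transformers of Hao et al. (2025) are an example. Their lower layers collect neighboring tokens, and their upper layers fit a predictor to these tokens. The resulting guarantee contains a model approximation term, stated as $O(de^{-\gamma^4L})$ for window length $L$. More demonstrations or more gradient steps do not reduce this term.

It has remained unclear *how large this term really is*. Existing guarantees grow with the rank or the number of hidden states. The known lower bound under observability concerns estimating the hidden state, which may be harder than predicting tokens.

We characterize the term up to absolute constants in the prefactor and the exponents. Our contributions are as follows.

1. **Lower bounds.** We identify three obstructions to prediction from a window. Each already occurs in a mixture of i.i.d. tasks.
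2. **Matching upper bounds.** Up to constants, no stationary dynamics is harder than these mixtures (Theorem 1). At fixed accuracy we also obtain the exact leading constant (Theorem 2).
3. **Removal of the rank.** For any initial law and any number of states, a Bayes filter restarted from a suitable prior has error $O(e^{-c\gamma^2L})$, and this order of exponent is optimal (Theorem 3).

All three theorems also cover multi-step observability.

### 1.1 Related works

Observability was introduced by Even-Dar et al. (2007). For $S$ states, Golowich et al. (2022) show that beliefs can be approximated from windows of length $O(\gamma^{-4}\ln(S/\epsilon))$ or $O(\gamma^{-2}\ln^2(S/\epsilon))$. They also show that $\gamma^{-2}$ is necessary for beliefs. Uehara et al. (2022) and Guo et al. (2023) replace $S$ by the rank in the first bound, which is the version that Hao et al. use.

Without observability, Sharan et al. (2018) show that $\Theta(\epsilon^{-2}\ln S)$ tokens are necessary and sufficient on average. Theorem 1 recovers this rate as $\gamma\to0$. Park and Tu (2026) extend their information argument to continuous states.

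A theorem of Dor (1975) on copies of $\ell_1$ in $L_1$ implies that one observation identifies the state with probability $\Omega(\gamma^2)$. Dobson et al. (2026) prove such a decoding statement and use it for planning, by conditioning on the time of a correct guess. Their compressed belief may still depend on the whole history. We borrow this conditioning idea, and replace the guess by a list that succeeds with probability nearly $\gamma$. To our knowledge, none of these works bounds the window independently of the dimension.

## 2 Starting from three examples

In each example, a task label $h$ is drawn uniformly once, and the tokens are i.i.d. given $h$. We describe the examples informally here and analyze them in Appendices A and B.

**Rare disclosure.** There are very many tasks. Each token depends strongly on $h$ but reveals only a small part of it. With probability $\gamma$, the token also prints $h$, which ensures observability. A predictor must wait for a disclosure, so it needs about $\gamma^{-1}\ln(1/\epsilon)$ tokens.

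**Many weak signals.** A token consists of $N$ independent signs. The $h$-th has mean $\theta$ and the others have mean zero. Observability is of order $\theta/\sqrt N$, and finding $h$ takes about $\theta^{-2}\ln N$ tokens. Choosing $\theta\asymp\epsilon$ and $N\asymp(\epsilon/\gamma)^2$ gives $\epsilon^{-2}\ln(\epsilon/\gamma)$.

**One weak signal.** Take $N=2$ and $\theta\asymp\gamma$. The task is misidentified with probability $e^{-\Theta(\gamma^2L)}$, and a mistake costs about $\gamma$. This gives $\gamma^{-2}\ln(\gamma/\epsilon)$.

## 3 Problem setup

### 3.1 Observable HMMs

The hidden states $h_t$ and tokens $o_t$ take values in finite sets $\mathcal H$ and $\mathcal O$. The transition matrix is $P(h'\mid h)$, and state $h$ emits a token with law $\mathbb T_h$. Let $\mathbb M_\ell$ be the linear map from the law of $h_1$ to the law of $o_{1:\ell}$. Throughout, $\|\cdot\|$ is the entrywise $\ell_1$ norm.

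**Assumption 1 (Rank).** The matrix $P$ has rank at most $d$. We allow $d=\infty$, meaning no restriction.

**Assumption 2 ($m$-step $\gamma$-observability).** For all distributions $b,b'$ on $\mathcal H$,
$$\|\mathbb M_mb-\mathbb M_mb'\|\ge\gamma\|b-b'\|.$$

The cases $m=1$ and $m>1$ are the two observability assumptions of Hao et al.

### 3.2 Prediction with a fixed memory

The error of predicting $r$ tokens from the last $L$ is
$$\operatorname{err}_r(L)=\sup_{k>L}\ \inf_f\ \mathbb E\big\|\mathbb P(o_{k:k+r-1}=\cdot\mid o_{1:k-1})-f(o_{k-L:k-1})\big\|.$$
Here $f$ takes values in distributions and may depend on the model. Lemmas 1 and 2 of Hao et al. concern $m=r=1$ and $r=m$, respectively. Our $L$ is their memory length, which they write as $L-1$.

An HMM is *stationary* if the law of $h_1$ is invariant under $P$. Let $\mathcal E(L)$ be the supremum of $\operatorname{err}_r(L)$ over stationary HMMs satisfying Assumptions 1 and 2. Let $L^*(\epsilon)$ be the least $L$ with $\mathcal E(L)\le\epsilon$.

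## 4 Theoretical analysis

**Notation.** We assume $0<\gamma\le1/2$, $2\le d\le\infty$ and $L,m,r\ge1$. The letters $c,C$ denote positive absolute constants that may change between lines. Put
$$\tau=\frac Lm,\qquad d_*=\min\Big\{d,\ 2+\frac1{\gamma^2\tau}\Big\},\qquad \sigma(x)=\min\Big\{1,\sqrt{\frac{r\ln x}{L}}\Big\}.$$

### 4.1 Main results

**Theorem 1.** *Define*
$$\Lambda_a(L)=\underbrace{e^{-a\gamma\tau}\,\sigma(d)}_{\text{rare disclosure}}+\underbrace{e^{-a\gamma^2\tau}\,\sigma(d_*)}_{\text{weak signals}}.$$
*For all values of the parameters,*
$$c\,\Lambda_C(L)\le\mathcal E(L)\le C\,\Lambda_c(L).$$

The proof is in Appendix A. Inverting the bounds gives the optimal window.

**Corollary 1.** *Let $m=r=1$ and $d=\infty$. For $\epsilon$ below an absolute constant,*
$$L^*(\epsilon)\asymp\begin{cases}\gamma^{-1}\ln(1/\epsilon),&\epsilon\ge\sqrt\gamma,\\ \epsilon^{-2}\ln(2\epsilon/\gamma),&\gamma\le\epsilon\le\sqrt\gamma,\\ \gamma^{-2}\ln(2\gamma/\epsilon),&\epsilon\le\gamma.\end{cases}$$

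At fixed accuracy, rare disclosure is asymptotically the worst case.

**Theorem 2.** *Let $d=\infty$ and $r\le m$. For every $L$,*
$$0\le\mathcal E(L)-2(1-\gamma)^{L/m}\le C\big(\gamma\ln(1/\gamma)\big)^{1/3}.$$
*In particular, for fixed $\epsilon\in(0,2)$ and $\gamma\to0$,*
$$L^*(\epsilon)=(1+o(1))\,m\gamma^{-1}\ln(2/\epsilon).$$

The proof is in Appendix B.

**Sources of errors.** Within about $m/\gamma$ tokens, the uncertainty inherited from the past reduces to a short list of hypotheses, whatever the number of states. Separating the last two hypotheses can take $m/\gamma^2$ tokens. However, a short list carries little information, so it can cause large prediction errors at only a few positions. Under stationarity all positions are alike, and the error is already small before the second stage ends.

### 4.2 Extension to arbitrary initial laws

Without stationarity, the remaining uncertainty can all matter at one position.

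**Theorem 3.** *Under Assumption 2 alone, for each $L$ there is a prior $\pi$ with the following property. Put $F(y)=\mathbb P_{h_1\sim\pi}(h_{L+1}=\cdot\mid o_{1:L}=y)$. For every initial law and every $k>L$,*
$$\mathbb E\big\|\mathbb P(h_k=\cdot\mid o_{1:k-1})-F(o_{k-L:k-1})\big\|\le16e^{-c\gamma^2L/m}.$$
*The same bound holds for $\operatorname{err}_r(L)$, for every $r$. Conversely, for each $L$ some HMM satisfying Assumption 2 has*
$$\operatorname{err}_1(L)\ge\tfrac12(1-\gamma^2)^{\lceil L/m\rceil}.$$

The proof is in Appendix C. For $\epsilon\le1/8$, the optimal window is therefore $\Theta(m\gamma^{-2}\ln(1/\epsilon))$.

**The prior matters.** Hao et al. also restart a Bayes filter. Their prior comes from an optimal design, which is uniform when $P$ is the identity. Let each state in $\{0,\dots,d-1\}$ stay fixed, emitting its name with probability $\gamma$ and $0$ otherwise. This model is one-step $\gamma$-observable. In state $0$, the uniform-prior filter has next-token error $2\gamma z/(1+z)$, where $z=(d-1)(1-\gamma)^L$. It therefore needs $\Omega(\gamma^{-1}\ln(d-1))$ tokens to reach error below $\gamma$.

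### 4.3 Consequences for Transformers

**Corollary 2.** *Consider a stationary HMM with $p$ tokens, and a prompt with $n$ independent demonstrations of length $L+1$ and an independent test sequence.*

1. *Suppose a learner uses the test sequence only through its last $L$ tokens. Then the supremum over $k$ of its expected error is at least $\operatorname{err}_1(L)/2$, for every $n$.*
2. *The $O(\ln(L+1))$ feature layers of Hao et al., followed by one softmax head, have expected error at most $2\operatorname{err}_1(L)+2\sqrt{p^{L+1}/n}$, in the hard-attention limit used in that paper.*

Part 1 applies to their construction with any number of gradient steps. Part 2 needs none of their rank, linearity or covariance assumptions, but its sample cost is exponential in $L$. Both corollaries are proved in Appendix D.

## 5 Key lemmas and proof sketches

### 5.1 Measuring dependence on the past

We view a nonnegative matrix $A(w,x)$ as the unnormalized joint law of a past variable $W$ and the current state. For $y\in\mathcal O^\ell$, put
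$$A_y(w,x')=\sum_xA(w,x)\,\mathbb P(o_{1:\ell}=y,\ h_{\ell+1}=x'\mid h_1=x).$$
We use the same formula for signed matrices. Let $\bar A$ be the vector of row sums, and let $\lambda$ be the normalized vector of column sums. Define
$$\operatorname{dep}(A)=\min_F\|A-\bar A\otimes F\|,\qquad \operatorname{tv}(A)=\|A-\bar A\otimes\lambda\|,$$
where $F$ ranges over distributions. Let $I(A)$ be $\|A\|$ times the mutual information of the law $A/\|A\|$. All three quantities vanish at $A=0$.

A *family* $\mathcal A$ is a finite collection of nonnegative matrices with total mass at most one. We extend $\operatorname{dep}$, $\operatorname{tv}$ and $I$ to families by summation. Write $\mathcal A[\ell]=\{A_y:A\in\mathcal A,\ y\in\mathcal O^\ell\}$, and let $\mathbb M_\ell\mathcal A$ be the result of applying $\mathbb M_\ell$ to every row. Then
$$\operatorname{dep}(\mathcal A)\le\operatorname{tv}(\mathcal A)\le2\operatorname{dep}(\mathcal A),\qquad \operatorname{tv}(\mathcal A)\le\sqrt{2I(\mathcal A)},\tag{1}$$
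$$I(\mathbb M_\ell\mathcal A)+I(\mathcal A[\ell])\le I(\mathcal A).\tag{2}$$
The factor two in (1) follows from $\|A\|\,\|\lambda-F\|\le\|A-\bar A\otimes F\|$. The last inequality in (1) is Pinsker's inequality combined with Cauchy–Schwarz. Inequality (2) is the chain rule combined with data processing.

An *$\eta$-trimming* $\mathcal A'$ of $\mathcal A$ is obtained by decreasing entries, keeping them nonnegative, and removing total mass at most $\eta$. The operations $[\ell]$ and $\mathbb M_\ell$ preserve this relation. By the triangle inequality,
$$\operatorname{dep}(\mathcal A)\le\operatorname{dep}(\mathcal A')+2\eta.\tag{3}$$
Finally, let $\beta(\ell)=\sup_{\mathcal A}\operatorname{dep}(\mathcal A[\ell])$. This is at most two and is nonincreasing in $\ell$.

### 5.2 Proof sketches for the upper bounds

The following lemmas hold under Assumption 2 and are proved in Appendix E.

First, discarding a small event makes the information independent of the dimension.

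**Lemma 1 (List decoding).** *For integers $s,B\ge1$, the family $\mathcal A[sm]$ has a $(1-\gamma+3B^{-1/2})^s$-trimming $\mathcal A'$ with $I(\mathcal A')\le\ln(2sB)$.*

Take $B=\lceil36\gamma^{-2}\rceil$ and use $s/\gamma^2=(\gamma s)^4/(\gamma^2s)^3$. This gives an $e^{-\gamma s/2}$-trimming with
$$e^{-\gamma s/36}I(\mathcal A')\le Ce^{-\gamma s/72}\ln\Big(2+\frac1{\gamma^2s}\Big).\tag{4}$$

Second, observability forces the tokens to release the information that remains.

**Lemma 2 (Reverse data processing).** *Let $J=I(\mathbb M_m\mathcal A)$. For every integer $j\ge0$,*
$$I(\mathcal A)\le2j\operatorname{tv}(\mathcal A)+\frac{18J}{\gamma}+\frac{26\cdot2^{-j/4}\sqrt J}{\gamma}.$$

**Lemma 3 (Information decay).** *Suppose $\operatorname{tv}(\mathcal A[tm])\le\delta$ for all $t\ge0$. For integers $s\ge1$ and $j\ge0$,*
$$I(\mathcal A[2sm])\le e^{-\gamma s/36}I(\mathcal A)+2j\delta+\frac{52^2\,2^{-j/2}}{\gamma^2s}.$$

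Third, forgetting to a small constant accuracy implies exponential forgetting.

**Lemma 4 (Restart prior).** *For each $\ell$ there is a fully supported prior whose Bayes filter $F(y)$ satisfies, for every real matrix $R$,*
$$\sum_{y\in\mathcal O^\ell}\|R_y-\overline{R_y}\otimes F(y)\|\le4\beta(\ell)\|R\|.$$

**Lemma 5 (Amplification).** *For integers $s,\ell\ge1$, we have $\beta(s\ell)\le2(32\beta(\ell))^{s/2}$. Moreover, $\beta(L)\le4e^{-c\gamma^2L/m}$.*

Finally, stationarity spreads the remaining information over many positions. This step adapts the averaging argument of Sharan et al. (2018) to trimmed laws.

**Lemma 6 (Averaging).** *For a stationary HMM, let $\mathcal D$ consist of the joint law of $(h_1,h_1)$. If $\ell\le L$ and $\mathcal A'$ is an $\eta$-trimming of $\mathcal D[\ell]$, then*
$$\operatorname{err}_r(L)\le2\eta+\sqrt{\frac{2rI(\mathcal A')}{L-\ell+1}}.$$
*Also, $\operatorname{err}_r(L)\le\beta(L)$. Under Assumption 1, $I(\mathcal D[\ell])\le\ln d$ for all $\ell\ge1$.*

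## 6 Conclusion

Observability alone limits how much context an HMM predictor needs. For stationary models, the hardest instances are, up to constants, mixtures of i.i.d. tasks. Our lower bounds leave the vocabulary size unrestricted, and the constants are matched only in Theorem 2. The optimal dependence on the vocabulary size and on the number of demonstrations is not addressed here.

## A Proof for Theorem 1

### A.1 Lower bound

Let $P$ be the identity and let $h$ be uniform. If the laws $\mathbb T_h$ are distinct, the posterior concentrates on $h$ as $k\to\infty$. Hence
$$\operatorname{err}_r(L)\ge\inf_f\mathbb E\|\mathbb T_h^{\otimes r}-f(o_{1:L})\|.\tag{5}$$

For $N\ge2$ and $0<\theta\le1$, the *sign model* has states $h\in[N]$, tokens $o\in\{\pm1\}^N$, and emissions $\mathbb T_h(o)=2^{-N}(1+\theta o_h)$. Put $a_t=\min\{1,\theta\sqrt t\}$.

**Separation.** We claim that $t$ independent signs of mean $\theta$ have a law at distance at least $0.3a_t$ from uniform. Let $Z$ be their sum, and take $u=\arctan(a_t/(\theta t))$. Then
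$$\mathbb Ee^{iuZ}=(\cos u)^t(1+ia_t/t)^t.$$
Since $\tan^2u\le1/t$, the modulus is at least $e^{-1/2}$. The argument lies in $[\pi a_t/4,a_t]$. Thus $\mathbb E\sin(uZ)\ge e^{-1/2}a_t/2\ge0.3a_t$, while this mean is zero for uniform signs. Looking at coordinate $h$ now gives
$$\|\mathbb T_h^{\otimes r}-\mathbb T_{h'}^{\otimes r}\|\ge0.3a_r\qquad(h\ne h').$$

**Observability.** Under uniform tokens, the likelihood ratios $Z_h=\prod_{t\le m}(1+\theta o_{t,h})$ are i.i.d. with mean one. We use Khinchin's inequality $\mathbb E|\sum_h\xi_hv_h|\ge\|v\|_2/\sqrt2$ for independent uniform signs $\xi_h$ (Szarek, 1976). For $v$ summing to zero, symmetrization and Jensen's inequality give
$$\|\mathbb M_mv\|=\mathbb E\Big|\sum_hv_h(Z_h-1)\Big|\ge\frac{\mathbb E|Z_1-1|}{2\sqrt2}\|v\|_2\ge\frac{a_m}{10\sqrt N}\|v\|.\tag{6}$$

**Prediction error.** Given $f$, estimate $h$ by the nearest law $\mathbb T_h^{\otimes r}$. Whenever this estimate is wrong, the error of $f$ is at least $0.15a_r$.

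Bounding the largest likelihood ratio by the square root of the sum of squares shows that any estimate succeeds with probability at most $N^{-1/2}(1+\theta^2)^{L/2}$. For $\theta^2=\min\{1,\ln N/(2L)\}$, this is at most $2^{-1/4}$. For this $\theta$,
$$\text{the right side of (5) is at least }c\,\sigma(N).\tag{7}$$

For $N=2$ and any $\theta$, the affinity $\sum_o\sqrt{\mathbb T_1(o)\mathbb T_2(o)}$ equals $(1+\sqrt{1-\theta^2})/2\ge e^{-\theta^2}$. The inequality $\sum\min(p,q)\ge\frac12(\sum\sqrt{pq})^2$ shows that any estimate fails with probability at least $\frac14e^{-2\theta^2L}$. Hence
$$\operatorname{err}_r(L)\ge c\,a_re^{-2\theta^2L}.\tag{8}$$

**The first term.** We may take $d$ finite, since the case $d=\infty$ follows by letting $d$ grow. Use the model of (7) with $N=d$. Independently at each step, let the token also disclose $h$ with probability $1-(1-\gamma)^{1/m}$.

A block of $m$ tokens contains a disclosure with probability $\gamma$, so Assumption 2 holds. The window contains none with probability $(1-\gamma)^\tau$, independently of $h$ and the signs. On that event, (7) applies to the sign marginal of the prediction. Therefore
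$$\mathcal E(L)\ge c\,e^{-2\gamma\tau}\sigma(d).\tag{9}$$

**The second term.** We show that $\mathcal E(L)\ge ce^{-C\gamma^2\tau}\sigma(d_*)$. If $\gamma>1/15$ or $\tau<1$, this follows from (9). Otherwise there are two cases.

- Suppose $\gamma^2\tau\ge1/800$. Take $N=2$ and $\theta=15\gamma/\sqrt m$. By (6), Assumption 2 holds. Also $\theta^2r\ge cr/L$ and $d_*\le802$, so (8) gives the claim.
- Suppose $\gamma^2\tau<1/800$. Take $N=\min\{d,\lfloor1/(400\gamma^2\tau)\rfloor\}\ge2$, and take $\theta$ as in (7). Then $\theta^2\ge1/(4L)$, so the coefficient in (6) is at least $1/(20\sqrt{N\tau})\ge\gamma$. Since $d_*\le N^{11}$, (7) gives the claim.

Averaging the two lower bounds gives $\mathcal E(L)\ge c\Lambda_C(L)$.

### A.2 Upper bound

If $\tau<8$, Lemma 6 with $\ell=1$ and $\eta=0$ gives $\operatorname{err}_r(L)\le2\sigma(d)$, which suffices. Otherwise, put $s=\lfloor\tau/8\rfloor\ge\tau/16$ and $x=\gamma^2s$.

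Let $\mathcal A'$ be any trimming of $\mathcal D[sm]$. By (1) and Lemma 5, the family $\mathcal A'[sm]$ satisfies the hypothesis of Lemma 3 with $\delta=8e^{-cx}$. Choose $j=\lceil2\log_2(2+1/x)+x\rceil$, so that $2^{-j/2}/x\le2^{-x/2}$. Together with (2), this gives
$$I(\mathcal A'[3sm])\le e^{-\gamma s/36}I(\mathcal A')+Ce^{-cx}\ln(2+1/x).\tag{10}$$
We will use Lemma 6 at time $\ell=4sm\le L/2$.

**Case 1: $\sigma(d_*)=1$.** The bound $\operatorname{err}_r(L)\le\beta(L)\le4e^{-c\gamma^2\tau}$ suffices.

**Case 2: $\sigma(d)<1$.** Take $\mathcal A'=\mathcal D[sm]$. We claim that
$$I(\mathcal D[4sm])\le Ce^{-c\gamma\tau}\ln d+Ce^{-c\gamma^2\tau}\ln d_*.$$
If $d_*<d$ or $\gamma^2\tau\ge1$, then $\ln(2+1/x)\le C\ln d_*$, and the claim follows from (10). Otherwise it follows from $I(\mathcal D[4sm])\le\ln d=\ln d_*$. Lemma 6 with $\eta=0$ completes this case.

**Case 3: $\sigma(d_*)<1=\sigma(d)$.** Here $d_*=2+1/(\gamma^2\tau)$. Take the trimming from (4). By (10), $I(\mathcal A'[3sm])\le Ce^{-c\gamma^2\tau}\ln d_*$. Lemma 6 gives
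$$\operatorname{err}_r(L)\le2e^{-\gamma s/2}+Ce^{-c\gamma^2\tau}\sigma(d_*)\le C\Lambda_c(L).\qquad\square$$

## B Proof for Theorem 2

**Lower bound.** Let the fixed label $h$ be uniform on $[N]^N$. A token is $(i,h(i))$, with $i$ uniform on $[N]$, together with the disclosure used in (9).

Condition on a window without a disclosure, and let $f$ be the predicted law of the next pair. Its error is
$$2\sum_i\big(1/N-f(i,h(i))\big)_+.$$
At least $N-L$ indices are absent from the window, and $h(i)$ is conditionally uniform for each of them. Summing over these indices, the expected error is at least $2(1-(L+1)/N)$. By (5), letting $N\to\infty$ gives $\mathcal E(L)\ge2(1-\gamma)^\tau$.

**Upper bound.** Put $\zeta=(\gamma\ln(1/\gamma))^{1/3}$, so that $\gamma\le C\zeta$. If $\tau>\gamma^{-2}$, Theorem 1 gives $\mathcal E(L)\le C\gamma$.

Otherwise, put $s=\lfloor\tau-\zeta/\gamma\rfloor$. If $s\le0$, then $(1-\gamma)^\tau\ge1-2\gamma\tau\ge1-C\zeta$, and the bound $\mathcal E(L)\le2$ suffices.

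For $s\ge1$, apply Lemmas 1 and 6 with $B=\lceil9\gamma^{-4}\rceil$. Since $r\le m$ and $L-sm\ge m\zeta/\gamma$,
$$\mathcal E(L)\le2(1-\gamma+\gamma^2)^s+\sqrt{2\gamma\ln(2sB)/\zeta}.$$
The second term is at most $C\zeta$, because $s\le\gamma^{-2}$. For the first term,
$$(1-\gamma+\gamma^2)^s-(1-\gamma)^\tau\le s\gamma^2(1-\gamma/2)^{s-1}+2\gamma(\tau-s)\le4\gamma+2\zeta.\qquad\square$$

## C Proof for Theorem 3

**Upper bound.** Apply Lemma 4 with $\ell=L$ to $R(w,x)=\mathbb P(o_{1:k-L-1}=w,\ h_{k-L}=x)$. The left side is exactly the expected belief error, and Lemma 5 bounds the right side. Applying $\mathbb M_r$ cannot increase the error.

**Lower bound.** We add a clock to the usual noisy-bit obstruction to belief estimation (compare Golowich et al., 2022). Put $k=L+2$. The states are pairs $(t,z)\in[k]\times\{\pm1\}$, with transition $(t,z)\mapsto(\min\{t+1,k\},z)$. Initially $t=1$ and $z$ is uniform.

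Every token shows $t$. It also shows $z$ if $t\in\{1,k\}$. At the other multiples of $m$, it shows an independent sign of mean $\gamma z$.

Any $m$ consecutive tokens reveal the starting clock and contain an exact or noisy copy of $z$. The noisy channel maps $(v_+,v_-)$ to a vector of norm
$$\max\{|v_++v_-|,\ \gamma|v_+-v_-|\}\ge\gamma(|v_+|+|v_-|).$$
Summing over clock values proves Assumption 2.

The full history determines $o_k$, while the window $o_{2:k-1}$ contains at most $\lceil L/m\rceil$ noisy signs. The prediction error is at least twice the Bayes error for $z$. Each sign has affinity $\sqrt{1-\gamma^2}$, so the inequality used for (8) gives the claim. $\square$

## D Proofs for the corollaries

**Corollary 1.** By Theorem 1, it suffices to find when each term of $\Lambda_a$ falls below a fixed multiple of $\epsilon$, for fixed $a$. The first does so at $L\asymp\gamma^{-1}\ln(1/\epsilon)$.

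With $x=\gamma^2L$, the second term is $\min\{e^{-ax},\gamma G(x)\}$, where
$$G(x)=e^{-ax}\sqrt{\ln(2+1/x)/x}.$$
For small $\epsilon$, only $\gamma G(x)$ matters: $e^{-ax}$ can be small only when $x\ge1$, and there $\gamma G(x)\le e^{-ax}$. The function $G$ is decreasing. Its inverse at $z$ has order $z^{-2}\ln(2z)$ for $z\ge1$, and order $\ln(2/z)$ for $z\le1$. Taking $z\asymp\epsilon/\gamma$ gives the second threshold.

The identity $\ln(\epsilon/\gamma)=\ln(1/\epsilon)+\ln(\epsilon^2/\gamma)$ shows that, up to constants, the first threshold is the larger for $\epsilon\ge\sqrt\gamma$ and the smaller for $\gamma\le\epsilon\le\sqrt\gamma$. For $\epsilon\le\gamma$, it is at most $\gamma^{-1}\ln(\gamma/\epsilon)+\gamma^{-2}$, which is again dominated. $\square$

**Corollary 2.** For part 1, condition on the demonstrations and replace the output by a nearest distribution. This at most doubles the error and produces a predictor admissible in $\operatorname{err}_1(L)$.

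For part 2, the feature layers (Hao et al., Section 5.1.1) store at each position the previous $L$ tokens and the following token. We add the standard matching head (see Rajaraman et al., 2024). Its score is the number of agreements between the query and key windows, plus $L+1$ if the key is followed by a delimiter. Its value is the key's token. In the hard-attention limit, it averages the last tokens of the demonstrations whose prefixes best match the test window $y$.

Suppose $N_y$ demonstrations match exactly. By stationarity, the expected distance of the output from $\mathbb P(o_k=\cdot\mid y)$ is at most $2\sqrt{p/(N_y+1)}$, including when $N_y=0$. Since $\mathbb E(N_y+1)^{-1}\le1/(n\mathbb P(y))$, averaging over $y$ gives at most $2\sqrt{p^{L+1}/n}$. By Jensen's inequality, the error of $\mathbb P(o_k=\cdot\mid y)$ itself is at most $2\operatorname{err}_1(L)$. $\square$

## E Proofs for the technical lemmas

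Below, the variables $\xi_i$ are independent uniform signs. Splitting a random-sign sum into large and small terms, as we do for Lemmas 1 and 2, is a standard device in the geometry of $L_1$.

### E.1 Proof for Lemma 1

**One block.** Let $X\sim b$ be a state, and let $Y$ be the $m$ tokens starting there. Let $\mathcal L(y)$ contain every state whose prior or posterior probability is at least $1/B$. Then $|\mathcal L(y)|\le2B$.

Call $x$ *light* if $b(x)<1/B$, and let $a$ be the total prior mass of the light states. Put $v(x)=\xi_xb(x)$ on light states and $v(x)=0$ elsewhere. Applying Assumption 2 to $v-(\sum_xv(x))b$ gives
$$\mathbb E\|\mathbb M_mv\|\ge\gamma a-2\,\mathbb E\Big|\sum_xv(x)\Big|\ge\gamma a-2B^{-1/2}.$$
On the other hand, $\mathbb M_mv(y)=\mathbb P(y)\sum_{x\text{ light}}\xi_xb(x\mid y)$. Bound the listed terms by their absolute values and the others by their second moment. This gives
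$$\mathbb E\|\mathbb M_mv\|\le\mathbb P(X\text{ is light},\ X\in\mathcal L(Y))+B^{-1/2}.$$
All states that are not light are listed, so
$$\mathbb P(X\in\mathcal L(Y))\ge1-a+\gamma a-3B^{-1/2}\ge\gamma-3B^{-1/2}.$$

**Several blocks.** By homogeneity, it suffices to treat one joint law of $(W,h_1)$. Let $Y_t$ be the $t$-th block of $m$ tokens, and let $X_t$ be its first state.

Define $\mathcal L_t(Y_{1:t})$ recursively by the construction above. As the prior, use the law of $X_t$ given $Y_{<t}$ and given that all earlier lists missed their states. By the Markov property, all $s$ lists miss with probability at most $(1-\gamma+3B^{-1/2})^s$. Discard this event.

On the remaining event, let $\Theta=(t,X_t)$ record the first hit. For fixed $Y_{1:s}=y$, it takes at most $2sB$ values. The event $\{Y_{1:s}=y,\ \Theta=(t,x)\}$ is the intersection of $\{Y_{t:s}=y_{t:s}\}$ with an event that depends only on $(X_{1:t},Y_{<t})$ and fixes $X_t=x$. Given this event, $W$ and $X_{s+1}$ are therefore independent.

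Their mutual information given $y$ and a hit is thus at most the entropy of $\Theta$, which is at most $\ln(2sB)$. $\square$

### E.2 Proof for Lemma 2

By homogeneity and Cauchy–Schwarz, it suffices to treat one joint law of $(W,X)$. Let $Y$ be the $m$ tokens starting at $X$. For $V\in\{X,Y\}$, put
$$g_V(w,v)=\frac{\mathbb P(v\mid w)}{\mathbb P(v)}-1,\qquad \Psi_M(V)=\frac1M\,\mathbb E_0\Big|\sum_{i=1}^M\xi_i\,g_V(W_i,V)\Big|.$$
Under $\mathbb E_0$, the variables $W,W_1,\dots,W_M,V$ are independent with their marginal laws.

Equivalently, $M\Psi_M(V)$ is the expected norm of $\sum_i\xi_i(\mathbb P_{V\mid W_i}-\mathbb P_V)$. This vector sums to zero. The triangle inequality and Assumption 2 give
$$\Psi_M(X)\le\min\{\operatorname{tv}(\mathcal A),\ \Psi_M(Y)/\gamma\}.\tag{11}$$

**The state.** Write $g=g_X$. We have $\Psi_1(X)=2\mathbb E_0g_+$. For each fixed $x$, Markov's inequality shows that $g(W_i,x)>2M$ has probability at most $1/(2M)$.

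Use $\mathbb E_\xi|\sum_i\xi_ia_i|\ge\max_i|a_i|$, and keep only the events on which exactly one term exceeds $2M$. This gives $\Psi_M(X)\ge\frac12\mathbb E_0[g;\ g>2M]$. With $N(g)=\#\{i\ge1:2^{i+1}<g\}$, it follows that
$$2\sum_{i\ge0}\Psi_{2^i}(X)\ge\mathbb E_0\big[g_+(4+N(g))\big].$$
Since $g\le2^{N(g)+2}$,
$$(1+g)\ln(1+g)\le g_+\big(1+\ln(1+g_+)\big)\le g_+(4+N(g)).$$
Taking expectations,
$$I(W;X)\le2\sum_{i\ge0}\Psi_{2^i}(X).\tag{12}$$

**The tokens.** Now write $g=g_Y$ and $\psi(g)=(1+g)\ln(1+g)-g$, so that $J=\mathbb E_0\psi(g)$. Taylor's theorem gives $\psi(g)\ge g^2/(2+2g_+)$. Hence $g^2\le4\sqrt M\psi(g)$ whenever $g\le\sqrt M$. Splitting the sum at this threshold,
$$\Psi_M(Y)\le\mathbb E_0[g;\ g>\sqrt M]+2M^{-1/4}\sqrt J.$$
For $g>1$, at most $3\log_2(1+g)$ integers $i\ge0$ satisfy $2^{i/2}<g$. Also $\psi(g)\ge\frac g2\ln(1+g)$, because $\psi'$ is concave. Therefore
$$\sum_{i\ge j}\Psi_{2^i}(Y)\le9J+13\cdot2^{-j/4}\sqrt J.$$
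In (12), use the first bound of (11) for $i<j$ and the second for $i\ge j$. $\square$

### E.3 Proof for Lemma 3

Put $u_t=I(\mathcal A[tm])-2j\delta$ and $J_t=I(\mathbb M_m\mathcal A[tm])$. By (2), $u_t-u_{t+1}\ge J_t\ge0$. We may assume $u_{2s}>0$.

Let $\kappa=\gamma^22^{j/2}/52^2$. By Lemma 2, each $t<2s$ satisfies $J_t\ge\gamma u_t/36$ or $J_t\ge\kappa u_t^2$. The first alternative gives $u_{t+1}\le e^{-\gamma/36}u_t$, and the second gives $1/u_{t+1}\ge1/u_t+\kappa$. One of them occurs at least $s$ times. Hence
$$u_{2s}\le\max\{e^{-\gamma s/36}u_0,\ 1/(\kappa s)\}.\qquad\square$$

### E.4 Proof for Lemma 4

Omit words that are impossible from every state. For a fully supported prior $\pi$, let $F_\pi$ be its Bayes filter, and define
$$e_\pi(x)=\mathbb E\big[\|\mathbb P(h_{\ell+1}=\cdot\mid h_1=x,o_{1:\ell})-F_\pi(o_{1:\ell})\|\ \big|\ h_1=x\big].$$
Applying (1) to $\{\operatorname{diag}\pi\}[\ell]$ gives $\sum_x\pi(x)e_\pi(x)\le2\beta(\ell)$.

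For a distribution $\mu$, let $\pi(\mu)$ be the average of $\mu$ and the uniform law. The vector $e_{\pi(\mu)}$ is continuous in $\mu$. Map $\mu$ to the set of distributions supported on the maximizers of this vector. This map has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $\mu$. For $\pi=\pi(\mu)$ we have $\mu\le2\pi$, and therefore
$$\max_xe_\pi(x)=\sum_x\mu(x)e_\pi(x)\le4\beta(\ell).$$
This proves the lemma for a matrix with one nonzero entry. The general case follows by linearity and the triangle inequality. $\square$

### E.5 Proof for Lemma 5

Following the use of square-root potentials in Golowich et al. (2022), put $\Phi(A)=\sqrt{\|A\|\operatorname{dep}(A)}$.

Let $A$ have mass one and column marginal $\lambda$. Put $R=A-\bar A\otimes\lambda$, so that $\|R\|\le2\operatorname{dep}(A)$. For $y\in\mathcal O^\ell$ with $p_y=\|A_y\|>0$, let $\lambda_y$ be the normalized column marginal of $A_y$. Since $A_y=p_y\bar A\otimes\lambda_y+R_y$,
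$$A_y-\overline{A_y}\otimes\lambda_y=R_y-\overline{R_y}\otimes\lambda_y.$$
Take $F$ from Lemma 4, and define
$$a_y=\|R_y-\overline{R_y}\otimes F(y)\|,\qquad b_y=\|\overline{R_y}\|,\qquad g_y=\|F(y)-\lambda_y\|.$$
Then $\operatorname{dep}(A_y)\le a_y+b_yg_y$ and $\sum_yb_y\le\|R\|$. Lemma 4, applied to $R$ and to the single row $\lambda$, gives $\sum_ya_y\le4\beta(\ell)\|R\|$ and $\sum_yp_yg_y\le4\beta(\ell)$. By Cauchy–Schwarz,
$$\sum_y\Phi(A_y)\le\sum_y\sqrt{p_ya_y}+\sum_y\sqrt{p_yg_y\,b_y}\le4\sqrt{\beta(\ell)\|R\|}\le\sqrt{32\beta(\ell)}\,\Phi(A).$$
This inequality is homogeneous, so it can be iterated. Since $\operatorname{dep}(A)\le\sqrt2\,\Phi(A)\le2\|A\|$, the first claim follows.

For the second claim, take the trimming from (4) and apply Lemma 3 with $j=0$ and $\delta=2$. By (1) and (3),
$$\beta(3sm)\le2e^{-\gamma s/2}+C\Big(e^{-\gamma s/72}\ln\Big(2+\frac1{\gamma^2s}\Big)+\frac1{\gamma^2s}\Big)^{1/2}.$$
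This is at most $1/128$ for $s=\lceil C_1\gamma^{-2}\rceil$, with $C_1$ a large absolute constant. With $\ell=3sm$, the first claim and monotonicity give $\beta(L)\le2\cdot2^{-\lfloor L/\ell\rfloor}\le4e^{-c\gamma^2L/m}$. $\square$

### E.6 Proof for Lemma 6

Put
$$e(t)=\operatorname{dep}(\mathbb M_r\mathcal D[t])=\inf_f\mathbb E\big\|\mathbb P(o_{t+1:t+r}=\cdot\mid h_1,o_{1:t})-f(o_{1:t})\big\|.$$
By the Markov property, the prediction given $o_{1:k-1}$ is a conditional expectation of the prediction given $(h_{k-L},o_{k-L:k-1})$. Jensen's inequality and stationarity give $\operatorname{err}_r(L)\le e(L)$. Since $\mathbb M_r$ is a contraction, $e(L)\le\beta(L)$.

Likewise, the prediction given $(h_1,o_{1:t+1})$ is a conditional expectation of the prediction given $(h_2,o_{2:t+1})$. Hence $e(t+1)\le e(t)$.

Let $N=\lfloor(L-\ell)/r\rfloor+1\ge(L-\ell+1)/r$. By (2),
$$\sum_{i=0}^{N-1}I(\mathbb M_r\mathcal A'[ir])\le I(\mathcal A').$$
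Choose $i$ with the smallest summand. Then (1) and (3) give
$$e(L)\le e(\ell+ir)\le2\eta+\sqrt{2I(\mathcal A')/N}.$$

For the rank bound, choose $h(x)$ maximizing $P(x\mid h)$. The matrix $Q(x'\mid x)=P(x'\mid h(x))$ is stochastic and has rank at most $d$. Its eigenvalues have modulus at most one, so
$$\sum_x\max_hP(x\mid h)=\operatorname{tr}Q\le d.$$
Thus some distribution $q$ satisfies $P(\cdot\mid h)\le dq$ for all $h$. It follows that
$$I(\mathcal D[1])=I(h_1;h_2\mid o_1)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid h_1)\,\|\,q\big)\le\ln d.$$
Inequality (2) extends this to every $\ell\ge1$. $\square$
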